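# The Price of Staying Local: A 1+√2 Barrier for One-Way Euclidean k-Center with Near-Linear Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Cormode, Muthukrishnan and Zhuang maintain a $k$-center clustering of distributed streams using communication linear in $k$. Their ratio is $2+\varepsilon$ if the coordinator may answer the sites, and $4+\varepsilon$ for *local* algorithms, in which messages travel only to the coordinator. We determine how far the second ratio can be lowered in Euclidean space, when centers may lie anywhere and the coordinator's computation is unrestricted. With $k^{1+o(1)}$ communication per site, the limit is exactly $1+\sqrt2$.

Our main lower bound is that ratio $1+\sqrt2-\varepsilon$ requires $k^{1+\varepsilon^2/100}$ bits per site for large $k$. It holds for randomized algorithms with arbitrary messages, in dimension $O(\log k)$ and with $O_\varepsilon(k)$ sites. We also show that the barrier is confined to near-linear communication. For every $\delta>0$, a deterministic local algorithm sending $O_\delta(k^{1+\delta}\log\Delta)$ points per site, on inputs of spread $\Delta$, beats $1+\sqrt2$ by a constant depending only on $\delta$. Going below 2 requires nearly $k^2$ bits per site.

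## 1 Introduction

In many monitoring systems, devices can report to a central site but cannot conveniently listen to it. Each device must then decide what to report with no knowledge of the data held elsewhere. We study what this costs when the task is clustering.

Formally, $m$ sites each observe a stream of points, and a coordinator must always hold $k$ centers that cover all the points with nearly the least possible radius. This problem was introduced by Cormode, Muthukrishnan and Zhuang [8]. Their algorithm Local-PG needs no replies from the coordinator and has ratio $4+\varepsilon$. Their algorithm Global-PG uses replies and has ratio $2+\varepsilon$. Both use $O(\frac k\varepsilon\log\Delta)$ points of communication per site. In their experiments, all on Euclidean data, the two gave clusterings of similar quality. It is therefore natural to ask whether a better local algorithm closes the gap in Euclidean space. Two simple approaches fall short.

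1. *Each site sends a fine net of its points.* This loses almost no accuracy, but the net has size exponential in the dimension.

2. *The coordinator clusters the reports of Local-PG optimally.* This keeps the communication linear in $k$, but the triangle inequality gives only $3+\varepsilon$.

We show that no local algorithm closes the gap at this communication cost.

**Our Contributions.** Throughout, points are only inserted, centers may be any points of $\mathbb R^d$, and we charge for communication but not for computation. Write $\alpha=1+\sqrt2$.

1. We prove that, for fixed $\varepsilon$ and large $k$, ratio $\alpha-\varepsilon$ requires $k^{1+\varepsilon^2/100}$ bits per site (Theorem 1), and ratio $2-\varepsilon$ requires $\Omega(k^2/\log k)$ (Theorem 2). Both bounds use $O_\varepsilon(k)$ sites and logarithmic dimension.

2. We observe that a small change to Local-PG gives ratio $\alpha+\varepsilon$ with $O(\frac k{\varepsilon^2}\log\Delta)$ points per site (Theorem 3). So the constant $\alpha$ is exact.

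3. We prove that $O_\delta(k^{1+\delta}\log\Delta)$ points per site give ratio $\alpha-2^{-O(1/\delta^2)}$ (Theorem 4). So the exponent in Theorem 1 must tend to 1 as $\varepsilon\to0$. Here the coordinator clusters the reports and then moves each center slightly, in a way that helps all the distant points it has *not* seen.

**Outline.** Section 2 gives the model and earlier work. Section 3 proves the lower bounds. Section 4 develops the geometry of moving centers, and Section 5 uses it in the algorithms. Extensions are in Section 6, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Continuous Distributed Model

For a finite set $P\subset\mathbb R^d$, the cost of a set $W$ of centers is $\max_{p\in P}\mathrm{dist}(p,W)$. The least cost with $|W|\le k$ is denoted OPT. As in [8], algorithms work with a range $[d_{\min},d_{\max}]$ containing all nonzero distances. We take this range to be known, and let $\Delta=d_{\max}/d_{\min}\ge2$.

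**Definition 1.** *In a* local algorithm, *each site may send one bit string to the coordinator at each time step. The string depends only on that site's stream so far, the clock, and shared random bits. The algorithm has* ratio $\rho$ *if, for every input and time, the coordinator's centers have cost at most $\rho\cdot\mathrm{OPT}$ with probability at least $2/3$.*

Communication *per site* means the worst-case total communication divided by $m$. Our algorithms are deterministic and meet their bounds at every site separately.

### 2.2 Prior Work on Distributed k-Center

The furthest point algorithm has ratio 2 [9]. On a single stream, ratio $2+\varepsilon$ is possible with $O(\frac k\varepsilon\log\frac1\varepsilon)$ stored points [10, 14]. For static distributed data, Malkomes et al. [13] obtain ratio 4 with one message from each site. Chiplunkar, Kale and Ramamoorthy [7] show that 4 cannot be improved by a class of algorithms that forward input points. Their instance is a graph metric, and by Theorem 3 the bound does not carry over to our setting.

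Ratio $2+\varepsilon$ is available with messages exponential in the doubling dimension [2, 5]. Chen et al. [6] prove that any approximation needs $\Omega(k)$ bits per site, even with interaction. That bound does not distinguish one ratio from another. For high-dimensional streams and $k=1$, Agarwal and Sharathkumar [1] give algorithms and a lower bound of $(1+\sqrt2)/2$; see also [11]. We know of no earlier lower bound above 2 for local algorithms in Euclidean space.

Several of our tools are borrowed. Hiding one point among nearly orthogonal vectors by means of the Index problem [12] is the method of [1]. Lemma 4 is a form of Rankin's packing argument [15]. The first step of Lemma 2 is a Nash-type inequality, modeled on the link between traces and small-set expansion found by Arora, Barak and Steurer [3]. Its second step is the classical Doob transform. The discretization in Lemma 3 is the perceptron covering argument of Zhang [17].

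### 2.3 Standard Facts

For points $x_1,\dots,x_n$ with mean $\bar x$, and any $z$,

$$\frac1n\sum_j|x_j-z|^2=|\bar x-z|^2+\frac1{2n^2}\sum_{j,l}|x_j-x_l|^2. \tag{1}$$

Let $u$ be a uniform unit vector in $\mathbb R^d$, let $e$ be a fixed unit vector, and fix $t\in(0,1)$. Then $\Pr[\langle u,e\rangle\ge t]$ is at most $e^{-t^2d/2}$, and it equals $(1-t^2)^{d/2}e^{o(d)}$ as $d\to\infty$ [4, 16]. For $\theta\in(0,1)$, there is a set of at most $(6/\theta)^d$ unit vectors that comes within angle $\theta$ of every unit vector.

## 3 Lower Bounds for Local Algorithms

Hiding a distant point from the coordinator is not enough, because the coordinator may place a center there anyway. We therefore give every site a possible distant point, its *ticket*. Only one ticket is actually in the input, so the optimum can afford a center for it. The coordinator will not know which one it is, and will be unable to cover most of them.

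### 3.1 Hiding a Ticket

In this section $k\to\infty$, the dimension is $d=O(\log k)$, and $m$ and $\beta$ are at most polynomial in $k$. The numbers $q$ and $1\le r_1<r_2$ are constants.

**Definition 2.** *A* gadget *is a random set $W$ of at most $k/2$ points, together with a point $c_i$ of norm at most 3 and vectors $\xi_{i,0},\dots,\xi_{i,\beta-1}$ for each site $i$. The* ticket *of site $i$ is $c_i+\xi_{i,0}$. We require:*

*(a) For each $i$, the vectors $\xi_{i,0},\dots,\xi_{i,\beta-1}$ are independent uniform unit vectors. They may depend on $c_i$, on $W$ and on other sites.*

*(b) Each site is* safe *with probability $1-o(1)$, meaning that $c_i+\xi_{i,j}$ is within $r_1$ of $W$ for all $j\ge1$.*

*(c) With probability $1-o(1)$, every ball of radius $r_2$ contains at most $q$ tickets.*

**Lemma 1.** *Suppose a gadget exists, and fix $\rho<r_2/r_1$. A local algorithm with ratio $\rho$ needs $\Omega(k\beta/\log k)$ bits per site, even if it may output $m/(10q)$ centers. This holds on inputs of $\mathrm{poly}(k)$ points with $O(\log k)$-bit coordinates.*

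*Proof.* Let $K=\lfloor k/2\rfloor$ and $N=K\beta$. Draw the gadget, independent uniform points $o_1,\dots,o_K\in[0,k]^d$, and a uniform index $\ell^*\in\{1,\dots,K\}$. Site $i$ has a list $L_i$ of $N$ candidate points, in $K$ blocks of $\beta$:

- For $\ell\ne\ell^*$, each point of block $\ell$ is $o_\ell$ plus a fresh uniform unit vector.
- Block $\ell^*$ consists of the points $o_{\ell^*}+c_i+\xi_{i,j}$, in uniformly random order.

Let $t_i$ be the position in $L_i$ of the translated ticket, and let $\Gamma$ denote all the choices so far.

If the term $c_i$ were omitted, then by (a) the position $t_i$ would be uniform and independent of $L_i$. Given everything else, adding $c_i$ changes the law of $o_{\ell^*}$ by at most $3\sqrt d/k$ in total variation. So $(L_i,t_i)$ is within $o(1)$ of a pair in which $t_i$ is uniform and independent of $L_i$.

Choose a uniform site $I$. In the *null* input, each safe site receives each of its candidates independently with probability $1/2$, except that it never receives its ticket. Unsafe sites receive nothing. The *planted* input is the same, except that site $I$ also receives its ticket if it is safe. Each of the $mN$ pairs of a site and a position has its own time step. Points are rounded to a grid of spacing $1/k$, which moves them by $o(1)$.

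Fix the algorithm's random bits so that it succeeds with probability at least $2/3$ at the end of the planted input. Let $E$ be the event that the translated ticket of $I$ is within $r_2$ of an output center.

The planted input has $\mathrm{OPT}\le r_1+o(1)$, using as centers the points $o_\ell$ for $\ell\neq\ell^*$, the set $o_{\ell^*}+W$, and the ticket. So $E$ has probability at least $2/3-o(1)$ there. In the null input, $I$ is independent of $\Gamma$ and the output. By (c), $E$ then has probability at most $1/10+o(1)$.

We now bound the difference between these probabilities. Let $B_i$ be the largest number of bits that site $i$ sends on any of its possible inputs. Its transcript $T$, including the times of messages, takes at most $2^{H_i}$ values, where $H_i=B_i\log_2(2mN+1)$. Fix $L_i$, and let a uniform $x\in\{0,1\}^N$ select the candidates. The bits are independent, so their mutual informations with $T$ sum to at most $H_i$. By Pinsker's inequality and concavity,

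$$\frac1N\sum_{t=1}^N \mathrm{TV}\big(T\mid x_t=0,\ \ T\mid x_t=1\big)\le2\sqrt{H_i/N}.$$

Given $\Gamma$ and $I$, the transcripts are independent, and only that of site $I$ differs between the two inputs. Its distance is zero if $I$ is unsafe, and otherwise is the term $t=t_I$ above. Since $t_I$ is nearly uniform and nearly independent of $L_I$, the two probabilities of $E$ differ by at most $2\sqrt{\bar H/N}+o(1)$, where $\bar H$ is the mean of the $H_i$.

Hence $\bar H\ge N/16$ for large $k$, and $\sum_iB_i=\Omega(mN/\log k)$. Each site's messages depend only on its own input, so a single input makes every site $i$ send $B_i$ bits. □

### 3.2 Near-Linear Communication

Our first gadget shares one random set of centers among all the sites. The dimension is just small enough that every direction has many centers within $45^\circ$. It is also just large enough that $k$ slightly narrower caps cover almost none of the sphere.

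**Theorem 1.** *Fix $\varepsilon\in(0,1)$, let $k$ be sufficiently large, and let $k\le k'\le k^{1+\varepsilon^2/100}$. There are $d\le3\ln k$ and $m=O_\varepsilon(k')$ for which every local algorithm with ratio $\alpha-\varepsilon$ needs $k^{1+\varepsilon^2/100}$ bits per site. This holds even if it outputs $k'$ centers and is compared with the optimum for $k$.*

*Proof.* Set

$$\tau=\frac\varepsilon8,\quad d=\Big\lfloor\frac{2\ln k}{\ln2+\tau^2}\Big\rfloor,\quad \beta=\lfloor e^{\tau^2d/4}\rfloor,\quad q=\Big\lceil\frac8\tau\ln\frac{24}\tau\Big\rceil,\quad m=10qk'.$$

Thus $k=\Theta(2^{d/2}e^{\tau^2d/2})$. Let $r_1=1+2\tau$ and $r_2=\alpha(1-\tau)$, so that $r_2/r_1>\alpha(1-3\tau)>\alpha-\varepsilon$.

Draw independent uniform unit vectors $g_1,\dots,g_{\lfloor k/2\rfloor}$ and $u_1,\dots,u_m$. Put $W=\{\alpha g_l\}$, $c_i=\alpha u_i$ and $\xi_{i,0}=u_i$. The ticket of site $i$ is then $(\alpha+1)u_i=\sqrt2\,\alpha u_i$.

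To define the other vectors of site $i$, take the first $\beta-1$ vectors $g_l$ with $\langle g_l,u_i\rangle\ge1/\sqrt2$. Project them onto $u_i^\perp$ and normalize, obtaining $v_1,\dots,v_{\beta-1}$. If there are too few, complete the list with fresh uniform unit vectors of $u_i^\perp$. Let $y_1,\dots,y_{\beta-1}$ be fresh independent copies of one coordinate of a uniform unit vector, and put

$$\xi_{i,j}=y_ju_i+\sqrt{1-y_j^2}\;v_j .$$

*Property (a).* Given $u_i$ and all the products $\langle g_l,u_i\rangle$, the $v_j$ are independent uniform unit vectors of $u_i^\perp$. So, given $u_i$, the $\xi_{i,j}$ with $j\ge1$ are independent uniform unit vectors of $\mathbb R^d$.

*Property (b).* The number of eligible $g_l$ is binomial with mean $e^{\tau^2d/2+o(d)}$, so it exceeds $\beta$ with probability $1-o(1)$. Also, all $|y_j|\le\tau$ except with probability $2\beta e^{-\tau^2d/2}=o(1)$. Suppose both events hold, and write the vector that gave $v_j$ as $g=tu_i+\sqrt{1-t^2}\,v_j$. Then

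$$|c_i+v_j-\alpha g|^2=2\alpha^2+1-2\alpha\big(\alpha t+\sqrt{1-t^2}\big).$$

The right side is convex in $t$, and it equals 1 at both $t=1/\sqrt2$ and $t=1$. So it is at most 1. Since $|\xi_{i,j}-v_j|\le2|y_j|\le2\tau$, the site is safe.

*Property (c).* Suppose a ball of radius $r_2$ about $z$ contains the ticket $\sqrt2\,\alpha u_i$. Then $z\neq0$, and the angle between $z$ and $u_i$ is acute with sine at most $(1-\tau)/\sqrt2$. Round the direction of $z$ to a fixed net of angular precision $\tau/4$. All tickets in the ball then have their directions in one of at most $(24/\tau)^d$ fixed caps, whose angular radius is acute with sine $(1-\tau/2)/\sqrt2$.

Each such cap has measure at most $2^{-d/2}e^{-\tau d/2+o(d)}$. For large $k$ we have $m\le ke^{\tau d/8}$. So the expected number of $u_i$ in a cap is at most

$$e^{(\tau^2/2+\tau/8-\tau/2)d+o(d)}\le e^{-\tau d/4}.$$

The probability that some cap contains $q$ of them is at most $(24/\tau)^de^{-q\tau d/4}=o(1)$.

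Finally, $\beta=\Omega(k^{0.7\tau^2})$ and $0.7\tau^2>\varepsilon^2/100$. Lemma 1 completes the proof. □

### 3.3 Subquadratic Communication

A simpler gadget allows $\beta=\Theta(k)$, at a smaller ratio.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and let $k$ be sufficiently large. There are $d=O(\varepsilon^{-2}\log k)$ and $m=O(k/\varepsilon)$ for which every local algorithm with ratio $2-\varepsilon$ needs $\Omega(k^2/\log k)$ bits per site.*

*Proof.* Set $\tau=\varepsilon/4$, $q=\lceil1/\tau\rceil$, $m=10qk$, $d=\lceil6\tau^{-2}\ln m\rceil$ and $\beta=\lfloor k/2\rfloor$. Draw independent uniform unit vectors $g_1,\dots,g_{\beta-1}$ and $u_1,\dots,u_m$. Put $W=\{g_j\}$, $c_i=\xi_{i,0}=u_i$, and $\xi_{i,j}=g_j$ for $j\ge1$. Properties (a) and (b) hold with $r_1=1$.

The tickets are the points $2u_i$. Except with probability $1/m$, all products $\langle u_i,u_{i'}\rangle$ with $i\ne i'$ are at most $\tau$. By (1), a ball containing $q$ tickets then has squared radius at least $4(1-\tau)(1-1/q)\ge(2-\varepsilon/2)^2$. So (c) holds with $r_2=2-3\varepsilon/4$, and Lemma 1 applies. □

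## 4 Centralized Improvement of a Clustering

In the first gadget, each ticket has polynomially many centers at distance about $\alpha$, although it needs only one. We now show that such a surplus can always be exploited. The idea is to move each center a short distance toward or away from another center. For $w\in W$, the permitted directions are

$$U(w)=\{0\}\cup\Big\{\pm\frac{y-w}{|y-w|}:\ y\in W\setminus\{w\}\Big\}.$$

### 4.1 Finding Useful Directions

**Lemma 2.** *For $\gamma\in(0,1]$, let $J=\lceil32/\gamma^2\rceil$ and $h=10^{-8J-4}/(J+1)$. Let $k$ be sufficiently large in terms of $\gamma$, and let $|W|\le k$. Let $\mu$ be a finitely supported distribution on pairs $(p,w)\in\mathbb R^d\times W$ with $|p-w|\le3$. Suppose that $\mu(w\in B\mid p)\le k^{-\gamma}$ for every $p$ and every ball $B$ of radius $1/10$. Then there are $u_w\in U(w)$ with*

$$\mu\big(\langle p-w,u_w\rangle>h\big)\ge\tfrac12k^{-\gamma}.$$

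The proof studies a random walk that alternates between centers and points. If there were no useful directions, the walk's expected squared displacement would almost stop growing after a bounded number of steps. A spectral argument shows that it cannot slow down so quickly.

*Proof.* Call a center $w$ of positive mass *stuck* if $\mu(\langle p-w,u\rangle>h\mid w)<k^{-\gamma}$ for all $u\in U(w)$. If the set $S_0$ of stuck centers has mass at most $1/2$, we are done. We assume otherwise and derive a contradiction. Put $\eta=\gamma/4$.

*Step 1: a subset on which the walk spreads quickly.* For $w,w'\in S_0$ define

$$G(w,w')=\sum_p\frac{\mu(p,w)\,\mu(p,w')}{\mu(p)\sqrt{\mu(w)\mu(w')}}.$$

This matrix is positive semidefinite with nonnegative entries. Let $\lambda(S)$ be the largest eigenvalue of its principal submatrix $G_S$. The test vector $(\sqrt{\mu(w)})_{w\in S_0}$ and Cauchy–Schwarz give $\lambda(S_0)\ge\mu(S_0)\geq1/2$.

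Choose a nonempty $S\subseteq S_0$ maximizing $\lambda(S)/|S|^\eta$. Put $\lambda=\lambda(S)$ and $M=G_S/\lambda$. Then $\lambda\ge k^{-\eta}/2$, and the submatrix of $M$ on any $S'\subseteq S$ has norm at most $(|S'|/|S|)^\eta$.

Take a nonzero vector $x\ge0$ on $S$. At most $k^{-\eta}|S|$ of its entries exceed $k^\eta\|x\|_1/|S|$. The squares of the other entries sum to at most $k^\eta\|x\|_1^2/|S|$. Splitting $x$ into these two parts and using positive semidefiniteness gives

$$x^{\top}Mx\le2k^{-\eta^2}\|x\|_2^2+2k^\eta\|x\|_1^2/|S|.$$

Sum this over the columns $x$ of $M^j$. Their squared $\ell_1$ norms sum to $\|M^j\mathbf 1\|_2^2\le|S|$, so

$$\operatorname{tr}M^{2j+2}\le\operatorname{tr}M^{2j+1}\le2k^{-\eta^2}\operatorname{tr}M^{2j}+2k^\eta .$$

For large $k$ we have $2k^{-\eta^2}\le k^{-\eta^2/2}\le1/2$. Since $\operatorname{tr}M^0\le k$ and $J\ge2/\eta^2$,

$$\operatorname{tr}M^{2J}\le5k^\eta. \tag{2}$$

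*Step 2: confining the walk to $S$.* Let $v\ge0$ be a unit vector with $Mv=v$. It is positive on all of $S$, since otherwise its support would be a better choice than $S$. Let $\phi(w)=v(w)/\sqrt{\mu(w)}$ on $S$, and let $\phi=0$ elsewhere. Put $\psi(p)=\mathbb E_\mu[\phi(w)\mid p]$. The eigenvector equation says that $\mathbb E_\mu[\psi(p)\mid w]=\lambda\phi(w)$ on $S$. Hence

$$\nu(p,w)=\mu(p,w)\,\psi(p)\,\phi(w)/\lambda$$

is a distribution, with marginals $\nu(w)=v(w)^2$ and $\nu(p)=\mu(p)\psi(p)^2/\lambda$. It satisfies

$$\nu(p,w)^2=\lambda^{-1}\cdot\nu(w)\mu(p\mid w)\cdot\nu(p)\mu(w\mid p).$$

Suppose an event $E$ has $\mu(E\mid w)\le2k^{-\gamma}$ for all $w\in S$, or has $\mu(E\mid p)\le2k^{-\gamma}$ for all $p$. In either case Cauchy–Schwarz gives

$$\nu(E)\le\sqrt{2k^{-\gamma}/\lambda}\le\zeta:=2k^{-3\eta/2}. \tag{3}$$

Let $w_0,p_0,w_1,p_1,\dots$ be the stationary walk whose steps follow the conditional laws of $\nu$. Its transition matrix on centers is $A(w,w')=M(w,w')v(w')/v(w)$. So, relative to two independent samples of $\nu(w)$, the pair $(w_1,w_{J+1})$ has density $M^J(w,y)/(v(w)v(y))$. The second moment of this density is $\operatorname{tr}M^{2J}$.

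*Step 3: the displacement almost stops growing.* Call a triple $(p,w,y)$ *skew* if $|\langle p-w,y-w\rangle|>h|y-w|$. Suppose that $(p,w)\sim\nu$, and that $y\in S$ is independent of $p$ given $w$. We can write $y$ as a function of $w$ and independent randomness. Every center in $S$ is stuck, so by (3) the triple is skew with probability at most $\zeta$.

This covers $(p_0,w_1,w_j)$ for every $j\geq1$. It also covers $(p_0,w_0,y)$ when $y$ is an independent sample of $\nu(w)$. By Cauchy–Schwarz with the density above and (2), the triple $(p_0,w_0,w_{J+1})$ is skew with probability at most $\sqrt{5k^\eta\zeta}=\sqrt{10}\,k^{-\eta/4}$.

For large $k$, all these probabilities are at most $h/3$. Consecutive centers are at most 6 apart, so

$$\mathbb E|\langle p_0-w_1,w_2-w_1\rangle|\le12h,\qquad \mathbb E|\langle p_0-w_i,w_{J+1}-w_i\rangle|\le12(J+1)h\quad(i=0,1). \tag{4}$$

Let $a_j=\mathbb E|w_0-w_{j+1}|^2-\mathbb E|w_0-w_j|^2$. Expand $\mathbb E|p_0-w_{J+1}|^2$ once about $w_0$ and once about $w_1$, and subtract. Using $\mathbb E|p_0-w_0|^2=\mathbb E|p_0-w_1|^2$, stationarity and (4), we obtain

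$$a_J\le48(J+1)h<10^{-8J}/200. \tag{5}$$

*Step 4: the displacement keeps growing.* Let $f(w)=w$, viewed as a vector-valued function in $L^2(\nu)$. Then $a_j=2\langle f,A^j(1-A)f\rangle$. The operator $A$ is self-adjoint with spectrum in $[0,1]$. So the $a_j$ are the moments of a positive measure on $[0,1]$, and Jensen's inequality gives $a_J\ge a_0(a_1/a_0)^J$ whenever $a_0>0$.

Given $p_0$, the centers $w_0$ and $w_1$ are independent. The hypothesis on balls and (3) therefore give $\Pr[|w_0-w_1|\le1/10]\le\zeta\le1/2$. Thus $1/200\le a_0\le36$.

Let $b(p)=\mathbb E_\nu[w\mid p]$. Since $\mathbb E|b(p_0)|^2=\langle f,Af\rangle$ and $\mathbb E\langle b(p_0),b(p_1)\rangle=\langle f,A^2f\rangle$, we have $a_1=\mathbb E|b(p_0)-b(p_1)|^2$. Exchanging $w_0$ and $w_1$ shows that $\mathbb E\langle p_0-w_1,w_0-w_1\rangle=a_0/2$. Combining these with (4),

$$3\sqrt{a_1}\ \ge\ \mathbb E\langle p_0-w_1,\,b(p_0)-b(p_1)\rangle=\mathbb E\langle p_0-w_1,\,w_0-w_2\rangle\ \ge\ \frac{a_0}2-12h\ \ge\ \frac1{500}.$$

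So $a_1/a_0\ge10^{-8}$, and $a_J\ge10^{-8J}/200$. This contradicts (5). □

### 4.2 Moving the Centers

Lemma 2 helps a small fraction of the pairs. A point with many nearby centers has many chances to be helped, and this lets us help all such points at once.

Fix $\delta\in(0,1]$, and take $h$ from Lemma 2 with $\gamma=\delta/2$. Let $\bar k=\max(k,k_0)$ for a sufficiently large constant $k_0=k_0(\delta)$, and set

$$\beta=\lceil\bar k^{\delta}\rceil,\qquad\sigma=h^2/100. \tag{6}$$

For a finite set $X$, let $Q(X)$ consist of all $p\in\mathbb R^d$ satisfying at least one of the following:

- $p$ is within $4/3$ of $X$;
- $p$ has $\beta$ *witnesses*, that is, points of $X$ within $\sqrt2+\sigma$ of $p$ and pairwise more than $4/3$ apart.

**Lemma 3.** *Suppose every point of $X$ is within distance 1 of $W$, where $|W|\le k$. Then there are $u_w\in U(w)$ such that every point of $Q(X)$ is within $\alpha-h^2/12$ of $\{w+hu_w:w\in W\}$.*

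*Proof.* Points within $7/3$ of $W$ satisfy the conclusion for any choice of directions. Let $Q'$ be the rest of $Q(X)$. Each $p\in Q'$ has $\beta$ witnesses. Fix these, and let $w_1(p),\dots,w_\beta(p)$ be their nearest centers. These centers are within $\alpha+\sigma\le3$ of $p$.

*The centers are spread out.* We claim that a ball of radius $1/10$ contains $w_j(p)$ for at most eight indices $j$. Suppose a ball about $z$ contains nine, and let $\bar x$ be the mean of the nine witnesses. For these witnesses the last term of (1) exceeds $64/81>0.79$. They lie within $1.1$ of $z$ and within $1.5$ of $p$. So (1) gives $|\bar x-z|<0.65$ and $|\bar x-p|<1.21$. Then $\mathrm{dist}(p,W)<1.96$, contrary to $p\in Q'$.

*Few points need to be considered.* Let $Z=\{w+hu:w\in W,\ u\in U(w)\}$, which has at most $2k^2$ elements. Put $\theta=h^2/10$. For $p\in Q'$, let $o=w_1(p)$ and let $Z_o$ be the part of $Z$ within distance 6 of $o$.

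Start with $s=0$. While some $z\in Z_o$ has $|\langle p-o-s,z-o\rangle|>\theta$, add $\pm\frac\theta{36}(z-o)$ to $s$, using the sign of that inner product. Each step lowers $|p-o-s|^2$ by at least $\theta^2/36$, so there are at most $324/\theta^2$ steps.

Define the *type* of $p$ to be $(o,\ s,\ \lfloor|p-o|^2/\theta\rfloor)$, using the final $s$. There are $\bar k^{O_\delta(1)}$ types. If $p$ and $p'$ have the same type, expanding about $o$ gives

$$\big||p-z|^2-|p'-z|^2\big|\le5\theta=h^2/2\qquad\text{for all }z\in Z_o. \tag{7}$$

Keep one representative of each type.

*Choosing the directions.* Say that $w$ *helps* $p$ if $\langle p-w,u_w\rangle>h$. Draw $p$ from any distribution on the representatives, and let $w=w_j(p)$ for a uniform $j$. Since $8/\beta\le\bar k^{-\gamma}$, Lemma 2 applies with $\bar k$ in place of $k$. So some choice of directions makes $w$ help $p$ with probability at least $\bar k^{-\gamma}/2$. By the minimax theorem, there is a random choice of directions such that every representative $p$ has

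$$\sum_{j=1}^\beta\Pr[w_j(p)\text{ helps }p]\ge\beta\bar k^{-\gamma}/2\ge\bar k^{\delta/2}/2 .$$

This condition involves only the marginal laws of the $u_w$, so we may draw them independently. No center occurs more than eight times in the sum. Hence $p$ is helped by none of the $w_j(p)$ with probability at most $\exp(-\bar k^{\delta/2}/16)$. By a union bound, some choice helps every representative.

If $w=w_j(p)$ helps $p$, then $z=w+hu_w$ satisfies $|p-z|^2\le(\alpha+\sigma)^2-h^2$. In particular $z\in Z_o$. By (7), every $p'$ of the same type has

$$|p'-z|^2\le(\alpha+\sigma)^2-h^2/2\le\alpha^2-0.45h^2\le(\alpha-h^2/12)^2. \qquad\square$$

## 5 Continuous Distributed Clustering

### 5.1 Parallel Guessing with Witnesses

Both of our algorithms use the following variant of the Parallel Guessing rule of [8]. It has two parameters, an integer $\beta\ge1$ and a number $\sigma\in(0,1]$.

**At a site.** The guesses are $R=(1+\sigma)^jd_{\min}/2$ for $j=0,1,\dots$, up to the first that reaches $d_{\max}$. For each guess the site keeps a set $X_R$, initially empty. It ignores a new point $p$ for this guess if either

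- some point of $X_R$ is within $4R/3$ of $p$, or
- at least $\beta$ points of $X_R$ are within $(\sqrt2+\sigma)R$ of $p$.

Otherwise it adds $p$ to $X_R$ and sends it, labeled with $R$. Once $|X_R|>4k\beta/\sigma$, the site abandons that guess. It also sends its first $k+1$ distinct points, which lets the coordinator recognize and solve the case $\mathrm{OPT}=0$.

**At the coordinator.** A guess $R$ is *viable* if no site has abandoned it, and the set $X$ of all points received for it can be covered by $k$ balls of radius $R$. The coordinator selects the smallest viable guess and finds the centers $W$ of such a cover.

**Lemma 4.** *Each site sends $O(k\beta\sigma^{-2}\log\Delta)$ points in all. Whenever $\mathrm{OPT}>0$, the selected guess exists and is at most $(1+\sigma)\mathrm{OPT}$.*

*Proof.* There are $O(\sigma^{-1}\log\Delta)$ guesses, which gives the first claim. For the second, note that $d_{\min}/2\le\mathrm{OPT}\le d_{\max}$. It therefore suffices to show that no guess $R\ge\mathrm{OPT}$ has been abandoned.

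Suppose an optimal ball contains $n$ points of a site's set $X_R$. Each has fewer than $\beta$ predecessors within $(\sqrt2+\sigma)R$. So at least $n^2-2\beta n$ ordered pairs are farther apart than this. By (1),

$$(n^2-2\beta n)(\sqrt2+\sigma)^2\le2n^2 .$$

Since $(\sqrt2+\sigma)^2\ge2(1+\sigma)$, it follows that $n\le4\beta/\sigma$. Summing over the $k$ optimal balls gives $|X_R|\le4k\beta/\sigma$. □

**Theorem 3.** *For $\varepsilon\in(0,1]$, a deterministic local algorithm maintains ratio $\alpha+\varepsilon$ in every dimension, with each site sending $O(\frac k{\varepsilon^2}\log\Delta)$ points.*

*Proof.* Take $\beta=1$ and $\sigma=\varepsilon/5$, and output $W$. Every input point is within $(\sqrt2+\sigma)R$ of $X$, and so within $(\alpha+\sigma)R$ of $W$. By Lemma 4 the ratio is at most $(\alpha+\sigma)(1+\sigma)\le\alpha+\varepsilon$. □

**Theorem 4.** *For $\delta\in(0,1]$, a deterministic local algorithm maintains ratio $\alpha-2^{-O(1/\delta^2)}$ in every dimension, using at most $k$ centers, with each site sending $O_\delta(k^{1+\delta}\log\Delta)$ points.*

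*Proof.* Take $\beta$ and $\sigma$ from (6), and scale so that the selected guess is $R=1$. The points that one site sends for this guess are pairwise more than $4/3$ apart. So every input point lies in $Q(X)$.

The coordinator knows $Q(X)$. It tries the finitely many choices of directions until it finds one satisfying Lemma 3, and outputs the moved centers. Each test is a first-order statement over the reals, and so is decidable. By Lemma 4 the ratio is at most $(\alpha-h^2/12)(1+\sigma)\le\alpha-h^2/20$. □

### 5.2 Summary of the Bounds

The table gives the infimum of the ratios achievable by local algorithms that work for all $k$, $m$ and $d$. Communication is stated up to factors polynomial in the dimension, the bit length of coordinates, $\log\Delta$ and the logarithm of the stream length. On our hard inputs, all such factors are polylogarithmic in $k$.

| Communication per site | Lower bound | Upper bound |
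|---|---|---|
| $k$, or $k^{1+o(1)}$ | $1+\sqrt2$ | $1+\sqrt2$ |
| $k^{1+\delta}$, for fixed $0<\delta<1$ | $\max\{2,\ 1+\sqrt2-10\sqrt\delta\}$ | $1+\sqrt2-2^{-O(1/\delta^2)}$ |

Global-PG attains $2+\varepsilon$ within the budget of the first row [8]. Its analysis exhibits $k+1$ separated points, so it also holds against unrestricted centers. At this budget, replies from the coordinator therefore strictly improve the achievable ratio, even in Euclidean space.

## 6 Extensions

**Discrete centers.** The lower bounds also hold when the algorithm and the optimum must both use input points as centers, which is the main setting of [8]. In Lemma 1, add one site that receives the rounded points $o_\ell$ for $\ell\ne\ell^*$ and the rounded set $o_{\ell^*}+W$. The solution that bounds OPT then consists of input points. The new site's input is determined by $\Gamma$, so the proof is otherwise unchanged. We do not claim matching upper bounds for this version.

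**Higher dimensions.** Theorems 1 and 2 hold in every larger dimension. Pad the input with zeros, and project the output centers back onto the original subspace, which cannot increase their cost.

## 7 Conclusions

For Euclidean data and unrestricted centers, the ratio $4+\varepsilon$ of Local-PG can be lowered to $1+\sqrt2+\varepsilon$ with communication linear in $k$. No near-linear local algorithm goes below $1+\sqrt2$, while any fixed exponent above 1 suffices to do so.

Several questions remain. The gain from exponent $1+\delta$ lies between $2^{-O(1/\delta^2)}$ and $O(\sqrt\delta)$. The gain we prove locates the barrier, but is far too small for practical use. Our sites perform only distance comparisons, but our coordinator is not efficient, and we do not know the best ratio in polynomial time. Finally, our lower bounds use more sites than clusters and allow no replies. It would be interesting to know the best ratio for a fixed number of sites, or when the coordinator may send a few bits back.
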